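# Exponential decay masks with fixed shift length: a sharp threshold for invertibility

Claude

*Autonomous unpublished manuscript*

***Abstract*—With shifts of length $p$, the lifted linear system of Block Phase Retrieval needs at least $p$ exponential windows $e^{-k/a}$ to be invertible. We show that any $p$ distinct intensities $a\le 1/\log(1+\sqrt2)$ suffice. No larger constant works for all $p$: every interval above it contains, for all large $p$, distinct intensities that make the system singular whenever the window length $\delta$ is at least $2p$. We also show that the best condition number of exponential windows lies between $(1+\delta/p)^p/(4p)$ and $(C\delta/p)^{2p}$, where the upper bound uses $2p$ intensities.**

## I. Introduction

### A. Local correlation measurements

A ptychographic experiment moves a localized beam across an object $x_0\in\mathbb C^d$ and records diffraction intensities. For masks $m_j$ supported in $[\delta]:=\{1,\dots,\delta\}$ and steps of $p$ pixels, the noiseless data are

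$$|\langle S_{\ell p}^*m_j,x_0\rangle|^2,\qquad \ell\in[d']_0 .$$

Here $(S_\ell x)_k=x_{k+\ell}$ with indices modulo $d$, $d':=d/p$ and $[n]_0:=\{0,\dots,n-1\}$. Throughout, $p$ divides $d$ and $1\le p\le\delta\le d/2$. We do not require $p$ to divide $\delta$. The letter $C$ denotes absolute constants, which may change from line to line.

The data are linear in $x_0x_0^*$. They involve only the entries whose two indices lie in a common window $\ell p+[\delta]$. Let $T_\delta^p(\mathcal H^d)$ be the space of Hermitian matrices supported on these entries, which has dimension $d(2\delta-p)$. On this space define

$$(\mathcal AX)_{\ell,j}:=m_j^*S_{\ell p}XS_{\ell p}^*m_j .$$

Let $\sigma_{min}$ and $\sigma_{max}$ be the extreme values of $\|\mathcal AX\|_2$ for $\|X\|_F=1$, and set $\kappa:=\sigma_{max}/\sigma_{min}$. We call $\mathcal A$ *invertible* if $\sigma_{min}>0$ and *singular* otherwise.

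Block Phase Retrieval [1]–[4] inverts $\mathcal A$ and then applies angular synchronization. Its error bounds depend on the masks through $\sigma_{min}^{-1}$.

### B. Exponential decay masks

Given intensities $a_1,\dots,a_R>0$, consider the masks

$$(m_j^z)_k=\frac{e^{-k/a_z}}{\sqrt[4]{2\delta-1}}\,e^{\frac{2\pi i(j-1)(k-1)}{2\delta-1}},\qquad k\in[\delta],\ j\in[2\delta-1],\ z\in[R]. \tag{I.1}$$

We call $t_z:=1/a_z$ the *rates* and write $\rho_z:=e^{-2t_z}$.

For $p=1$, any single rate gives an invertible operator, and Iwen, Viswanathan and Wang [2] obtained $\kappa\le C\delta^2$ with $a_1$ of order $\delta$. Melnyk, Filbir and Krahmer [1] introduced several intensities to handle longer shifts. They proved invertibility for $R=p$ and $p\mid\delta$ under the conditions

$$t_z-t_{z-1}\ge\frac{\log2}{2},\qquad t_1\ge\frac{p\,(t_p-t_1)}{p+1}+\frac{3\log p}{4(p+1)}+\frac{p+2}{p+1}\log2, \tag{I.2}$$

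without an estimate of $\sigma_{min}$. These conditions force every rate to exceed $\frac p2\log2$.

Preskitt and Saab [4] studied the conditioning of general local masks by block diagonalization, also for $p>1$. Singularity of symmetric windows with unit shifts is treated in [5]. To our knowledge, (I.2) has remained the only explicit condition on the intensities for $p>1$.

### C. The question

At least $p$ distinct intensities are necessary, by Lemma III.1 below. The case $p=1$ suggests that they might always be sufficient. We ask: *can distinct intensities fail, and if so, how much decay rules this out?*

They can fail for every $p\ge2$. However, the decay needed to prevent failure does not grow with $p$, and its optimal uniform value is

$$t_*:=\log(1+\sqrt2)=0.8813\ldots$$

## II. Results

### A. Invertibility above the threshold

**Theorem II.1.** *Let $R=p$, and let the rates be distinct and at least $t_*$. Then $\mathcal A$ is invertible, and*

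$$\sigma_{min}\ge2^{-p-1}\min_{z\in[p]}\Big(\rho_z^{(\delta+1)/2}\prod_{y\ne z}|\rho_z-\rho_y|\Big). \tag{II.1}$$

*Invertibility persists if all masks are multiplied entrywise by a common probe $\phi\in\mathbb C^\delta$ with $|\phi_1|\ge\dots\ge|\phi_\delta|>0$.*

This covers every choice allowed by (I.2). It removes both the separation of the rates and their growth with $p$.

### B. Singularity below the threshold

**Theorem II.2.** *Let $I\subset(0,t_*)$ be a nonempty open interval. For every sufficiently large $p$ there are distinct rates $t_1,\dots,t_p\in I$ such that $\mathcal A$ is singular for all $\delta\ge2p$ and all admissible $d$.*

Hence $t_*$ is the smallest constant for which Theorem II.1 holds for all $p$. Singular choices also exist for small $p$, and no condition on the ratios of the intensities can exclude them.

**Proposition II.3.** *Let $R=p\ge2$, let $\delta\ge p+3$, and let $d'$ be even. For any distinct rates $t_1,\dots,t_p$ there is $\lambda>0$ such that $\lambda t_1,\dots,\lambda t_p$ give a singular operator. For $p=2$, the operator is singular whenever $4\sinh(2t_1)\sinh(2t_2)=1$.*

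These statements concern the linear step of the algorithm. They do not assert that $x_0$ is undetermined, and nonlinear recovery with an exponential filter is classical [6].

### C. Conditioning

**Theorem II.4.**

1. *For any number of rates,*
$$\kappa\ge\max\Big\{\frac1{4p}\Big(1+\frac\delta p\Big)^p,\ e^{(\delta-1)\min_zt_z}\Big\}.$$
2. *Any $2p$ distinct rates give an invertible operator. For $a_z=2\delta/z$, $z\in[2p]$, one has $\kappa\le(C\delta/p)^{2p}$.*

As $\delta\to\infty$, the smallest possible $\log\kappa$ is therefore of order $p\log(1+\delta/p)$, uniformly in $p$ and $d$. This cost is specific to exponential windows, since the standard basis masks of [1] have $\kappa\le C\delta$.

The first part also gives $\kappa\ge2^{p(\delta-1)/2}$ under (I.2). For fixed $p$, polynomial conditioning in $\delta$ requires rates below the threshold. A random choice achieves it with the minimal number of intensities.

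**Theorem II.5.** *Let $\varepsilon\in(0,1)$, and let $t_1,\dots,t_p$ be independent and uniform on $(0,p/\delta)$. With probability at least $1-\varepsilon$, the bound*
$$\kappa\le(C\delta/\varepsilon)^{17p}$$
*holds simultaneously for all admissible $d$.*

### D. Number of masks

The construction in [1] uses $p(2\delta-1)$ masks, whereas a dimension count requires only $p(2\delta-p)$. The excess can be discarded.

**Proposition II.6.** *Let $R=p$ and let $\mathcal A$ be invertible. For each $z\in[p]$, keep any $2\delta-2z+1$ of the masks $m_j^z$. The resulting system is square and invertible.*

## III. Proofs

### A. Reduction to polynomials

Let $L\in[\delta]$, $\omega\in\mathbb C$ and $c\in\mathbb C^{\min(L,p)}$, indexed from $0$. If $L>p$, extend $c$ by the rule $c_{n+p}=\omega c_n$. Define

$$f_c(u):=\sum_{n<L}c_nu^n,\qquad B_{L,\omega}c:=\big(\rho_z^{1+(\delta-L)/2}f_c(\rho_z)\big)_{z\in[R]}.$$

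The first lemma restates the block diagonalization of [1], [2], [4] in these terms.

**Lemma III.1.** *The numbers $\sigma_{min}$ and $\sigma_{max}$ are the extreme values of $\|B_{L,\omega}c\|_2$ over $L\in[\delta]$, $\omega^{d'}=1$ and $\|c\|_2=1$.*

*Proof.* Extending $\mathcal A$ complex linearly to non-Hermitian matrices does not change its singular values. For $0\le k<\delta$, put $v^k_n:=X_{n+1,n+1+k}$ and $v^{-k}_n:=X_{n+1+k,n+1}$. These $2\delta-1$ cyclic diagonals are disjoint because $2\delta\le d$. With $\zeta_j:=e^{2\pi i(j-1)/(2\delta-1)}$,

$$(\mathcal AX)_{\ell,j,z}=\frac1{\sqrt{2\delta-1}}\sum_{|k|<\delta}\zeta_j^k\,\rho_z^{1+|k|/2}\sum_{n<\delta-|k|}v^k_{\ell p+n}\rho_z^n . \tag{III.1}$$

A unitary Fourier transform in $j$ separates the diagonals.

Fix $k$ and let $L=\delta-|k|$. The vector $v^k$ is arbitrary on the residues $0,\dots,\min(L,p)-1$ modulo $p$, and zero elsewhere. Decompose it orthogonally into vectors satisfying $v_{n+p}=\omega v_n$ with $\omega^{d'}=1$. Such a vector with initial entries $c$ has norm $\sqrt{d'}\|c\|_2$ and image $(\omega^\ell B_{L,\omega}c)_{\ell\in[d']_0}$. Images for different $\omega$ are orthogonal. ∎

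Taking $L=p$ shows that $p$ distinct rates are necessary. Since $|f_c(\rho_z)|\le\delta\|c\|_2$, we also have

$$\sigma_{max}\le\sqrt R\,\delta. \tag{III.2}$$

For $R=p$, we divide $f_c$ by $Q(u):=\prod_z(u-\rho_z)$. Dividing out zeros and majorizing the resulting symmetric functions is a classical device, used in the bounds of Montel and Van Vleck [7]. For $n\ge p$, write

$$u^n\equiv\sum_{j<p}r_{j,n}u^j\pmod Q .$$

**Lemma III.2.** *If $0\le\rho_z\le\rho$ for all $z\in[p]$, then*

$$|r_{j,n}|\le\rho^{n-j}\,\frac p{n-j}\binom np\binom{p-1}j .$$

*If all $\rho_z$ equal $\rho$, then $r_{j,n}$ is $(-1)^{p-1-j}$ times the right-hand side.*

*Proof.* We use standard facts on Schur polynomials [8, Ch. I]. For distinct $\rho_z$, Cramer's rule and the bialternant formula give

$$r_{j,n}=(-1)^{p-1-j}s_\mu(\rho_1,\dots,\rho_p),\qquad\mu=(n-p+1,1^{p-1-j}).$$

Both sides are polynomials in the $\rho_z$, so the identity holds in general. The polynomial $s_\mu$ has nonnegative coefficients and is homogeneous of degree $n-j$. By the hook-content formula,

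$$s_\mu(1,\dots,1)=\frac{n!/j!}{(n-j)\,(n-p)!\,(p-1-j)!}=\frac p{n-j}\binom np\binom{p-1}j.\qquad∎$$

### B. Theorem II.1

Set $\gamma:=1+\sqrt2$ and $\rho_*:=\gamma^{-2}$, so that $\rho_z\le\rho_*$ for all $z$. For a polynomial $f=\sum_nf_nu^n$, define the seminorm

$$\|f\|_*:=\max_{j<p}\frac{\rho_*^{\,j}|f_j|}{\binom{p-1}j}.$$

Assume that

$$|f_{n+p}|\le|f_n|\quad\text{for all }n\ge0, \tag{III.3}$$

which holds for every $f_c$ with $|\omega|=1$. Let $g$ be the remainder of $f$ modulo $Q$. Then $g_j-f_j=\sum_{n\ge p}r_{j,n}f_n$ for $j<p$.

Write $n=mp+k$ with $m\ge1$ and $k\in[p]_0$. We have

$$|f_n|\le\|f\|_*\binom{p-1}k\rho_*^{-k},\qquad \frac p{n-j}\binom{p-1}k\le\frac p{k+1}\binom{p-1}k=\binom p{k+1}.$$

Lemma III.2 therefore gives

$$\|g-f\|_*\le\|f\|_*\sum_{m\ge1}\rho_*^{mp}\sum_{k<p}\binom p{k+1}\binom{mp+k}p .$$

The binomial theorem yields $\binom np2^{p/2}\le\gamma^n$. Since $1+\gamma=\sqrt2\,\gamma$, the inner sum is at most

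$$2^{-p/2}\gamma^{mp-1}(1+\gamma)^p=\gamma^{(m+1)p-1}.$$

Consequently,

$$\|g-f\|_*\le\|f\|_*\sum_{m\ge1}\gamma^{-1-(m-1)p}\le\frac{\|f\|_*}{\gamma-1}=\frac{\|f\|_*}{\sqrt2},$$

and so $\|f\|_*\le4\|g\|_*$.

By Lagrange interpolation,

$$g(u)=\sum_z\frac{f(\rho_z)}{Q'(\rho_z)}\,\frac{Q(u)}{u-\rho_z}.$$

The coefficient of $u^j$ in $Q(u)/(u-\rho_z)$ has modulus at most $\binom{p-1}j\rho_*^{p-1-j}$, so this polynomial has seminorm at most $\rho_*^{p-1}$. It follows that

$$\sum_{j<p}|f_j|\le(1+\rho_*^{-1})^{p-1}\|f\|_*\le4(1+\rho_*)^{p-1}\sum_z\frac{|f(\rho_z)|}{|Q'(\rho_z)|}. \tag{III.4}$$

For $f=f_c$, we have $|f(\rho_z)|\le\rho_z^{-(\delta+1)/2}|(B_{L,\omega}c)_z|$. Now (II.1) follows from Lemma III.1, the Cauchy–Schwarz inequality and the bound $4\sqrt p\,(1+\rho_*)^{p-1}\le2^{p+1}$.

A probe $\phi$ multiplies the $n$-th term of the inner sum in (III.1) by $\overline{\phi_{n+1}}\phi_{n+1+|k|}$ or its conjugate. These factors are nonzero and nonincreasing in modulus. The modified polynomials thus satisfy (III.3), and (III.4) again gives invertibility. ∎

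### C. Theorem II.2

Let $L=p+w$ with $1\le w\le p$, and let $\omega=\pm1$. The remainder of $f_c$ modulo $Q$ has coefficients $c_j+\omega\sum_{k<w}r_{j,p+k}c_k$. For distinct $\rho_z$, the block $B_{L,\omega}$ is therefore singular exactly when the real polynomial

$$\Delta(\rho_1,\dots,\rho_p):=\det\big(\mathrm{Id}+\omega\,(r_{j,p+k})_{j,k\in[w]_0}\big)$$

vanishes. We will find a sign change of $\Delta$ with all $\rho_z$ equal, and then separate them.

Put $b_j:=\binom{p-1}j\binom{p+j}p$. Expand $\Delta$ into principal minors and insert Lemma III.2. After row and column factors are extracted, the minor on $S$ reduces to the Cauchy determinant $\det\big(\frac p{p+k-j}\big)_{j,k\in S}$. Evaluating it gives

$$\Delta(\rho,\dots,\rho)=\sum_{S\subseteq[w]_0}\ \prod_{j\in S}\big((-1)^{p-1-j}\omega\rho^pb_j\big)\prod_{\substack{j,k\in S\\ j<k}}\frac{-(k-j)^2}{p^2-(k-j)^2}. \tag{III.5}$$

The continuous function

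$$\psi(\alpha):=\frac12\log\frac{1+\alpha}{1-\alpha}+\frac\alpha2\log\frac{1-\alpha^2}{\alpha^2}$$

satisfies $\psi(0+)=0$ and $\psi(1/\sqrt2)=t_*$. Fix $\alpha\in(0,1/\sqrt2)$ with $\psi(\alpha)\in I$, and put $\theta:=\alpha^2/(1-\alpha^2)<1$.

For large $p$, let $J$ be the largest integer with $J\le\alpha p$ and $p-J$ even. Choose $w=J+1$ and $\omega=1$. This block occurs whenever $\delta\ge2p$, for every $d$. We have

$$\frac{b_{j-1}}{b_j}=\frac{j^2}{p^2-j^2}\le\theta\quad(1\le j\le J),\qquad\lim_{p\to\infty}\frac{\log b_J}{2p}=\psi(\alpha), \tag{III.6}$$

where the limit follows from Stirling's formula.

Set $x:=\rho^pb_J$. The singletons in (III.5) contribute $-\beta x$, where

$$\beta:=\sum_{i=0}^J(-1)^i\frac{b_{J-i}}{b_J}\in[1-\theta,1].$$

Since $(k-j)^2<p^2/2$, each factor in the last product of (III.5) has modulus at most $2(k-j)^2/p^2\le1$. For a set with $|S|\ge2$, keep the factor of its two largest elements and bound the other pair factors by $1$. As $\rho^pb_{J-i}\le x\theta^i$, these sets contribute in modulus at most

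$$\frac{2x^2}{p^2}\sum_{i,i'\ge0}(i-i')^2\theta^{i+i'}\prod_{l\ge0}(1+x\theta^l).$$

Thus, uniformly for $0<x\le2/(1-\theta)$,

$$\Delta(\rho,\dots,\rho)=1-\beta x+O_\alpha(p^{-2}).$$

For large $p$, this is positive at $x=1/2$ and negative at $x=2/(1-\theta)$. The corresponding rates $t',t''$ are given by $\frac1{2p}\log(b_J/x)$. By (III.6), both lie in $I$ for large $p$.

Fix such a $p$ and consider the rates $t_z=t+zh$, with $t$ between $t'$ and $t''$. For sufficiently small $h>0$, they are distinct and lie in $I$, and $\Delta$ still has opposite signs at the two endpoints. The intermediate value theorem provides a zero. ∎

### D. Proposition II.3

For $p\ge3$, take $w=2$ and $\omega=(-1)^{p-1}$. Formula (III.5) becomes

$$\Delta(\rho,\dots,\rho)=1-(p^2-2)\rho^p+\rho^{2p}.$$

Hence $\Delta(e^{-2\lambda t_1},\dots,e^{-2\lambda t_p})$ tends to $1$ as $\lambda\to\infty$ and to $4-p^2<0$ as $\lambda\to0$. It vanishes for some $\lambda>0$.

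For $p=2$, take $L=5$ and $\omega=-1$. With $y:=u^{-1}-u$,

$$f_c(u)=u^2\,(c_0y^2+c_1y+c_0).$$

The values $y_z=2\sinh(2t_z)$ are the roots of such a quadratic whenever $y_1y_2=1$. Under the scaling $t_z\mapsto\lambda t_z$, this product takes every positive value. ∎

### E. Theorem II.4

*Lower bounds.* Let $c$ be the coefficient vector of $(1-u)^{p-1}$, and let $c'=(1,\dots,1)\in\mathbb C^p$. Then $\|c\|_2\ge2^{p-1}/\sqrt p$ and $\|c'\|_2=\sqrt p$. Writing $\rho=\rho_z$, we claim that

$$\frac{(B_{p,1}c)_z}{(B_{\delta,1}c')_z}=\frac{\rho^{(\delta-p)/2}(1-\rho)^{p-1}}{\sum_{n<\delta}\rho^n}\le2\Big(\frac{2p}{\delta+p}\Big)^p .$$

If $\rho^\delta\le1/2$, the denominator is at least $1/(2(1-\rho))$. The claim then follows from $\rho^s(1-\rho)^p\le(p/(s+p))^p$, which holds for all $s\ge0$.

If $\rho^\delta>1/2$, then $1-\rho<1/\delta$ and the denominator is at least $\delta/2$. The quotient is at most $2\delta^{-p}$, and $1/\delta\le2p/(\delta+p)$.

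Lemma III.1 now gives

$$\kappa\ge\frac{2^{p-1}}p\cdot\frac12\Big(\frac{\delta+p}{2p}\Big)^p=\frac1{4p}\Big(1+\frac\delta p\Big)^p .$$

For the other lower bound, compare the first column of $B_{\delta,1}$, whose entries are at least $\rho_z$, with $B_{1,1}=(\rho_ze^{-(\delta-1)t_z})_z$.

*Upper bound.* For $|\omega|=1$, set

$$F(u):=(1-\omega u^p)f_c(u)=\sum_{n\in E}F_nu^n,\qquad E:=[p]_0\cup\big(\max(L,p)+[p]_0\big).$$

All other coefficients vanish. The set $E\subseteq[2\delta]_0$ has $2p$ elements, and the first $\min(L,p)$ coefficients of $F$ are those of $c$. By Descartes' rule of signs, applied to real and imaginary parts, $F$ has fewer than $2p$ positive zeros unless $c=0$. This proves invertibility for any $2p$ distinct rates.

Now let $x_n:=e^{-n/\delta}$, so that $F(e^{-z/\delta})=\sum_{n\in E}F_nx_n^z$. We use the usual estimate for an inverse Vandermonde matrix. Fix $n\in E$, and combine the equations for $z\in[2p]$ using the coefficients of $\prod_{n'\in E\setminus\{n\}}(x-x_{n'})$. The moduli of these coefficients sum to at most $2^{2p-1}$, so

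$$|F_n|\,x_n\prod_{n'\ne n}|x_n-x_{n'}|\le2^{2p-1}\max_{z\in[2p]}|F(e^{-z/\delta})|.$$

Here $x_n\ge e^{-2}$ and $|x_n-x_{n'}|\ge e^{-2}|n-n'|/\delta$. If exactly $i$ elements of $E$ are smaller than $n$, then

$$\prod_{n'\ne n}|n-n'|\ge i!\,(2p-1-i)!\ge2^{1-2p}(2p-1)!.$$

Therefore

$$\|c\|_2\le(C\delta/p)^{2p-1}\max_{z\in[2p]}|F(e^{-z/\delta})|. \tag{III.7}$$

For $a_z=2\delta/z$, we have $\rho_z=e^{-z/\delta}$ and $|F(\rho_z)|\le2|f_c(\rho_z)|$. The row weights of $B_{L,\omega}$ are at least $\rho_z^\delta\ge e^{-2p}$. Hence $\sigma_{min}^{-1}\le(C\delta/p)^{2p-1}$, and (III.2) completes the proof. ∎

### F. Theorem II.5

We use the Turán–Nazarov inequality [9]. If $P(t)=\sum_{k=1}^nb_ke^{\lambda_kt}$ with $b_k,\lambda_k\in\mathbb C$, and $G$ is a subset of positive measure of a bounded interval $I$, then

$$\sup_I|P|\le e^{|I|\max_k|\operatorname{Re}\lambda_k|}\Big(\frac{C|I|}{|G|}\Big)^{n-1}\sup_G|P|.$$

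For $p\le L\le\delta$, let $V_L(\omega)$ be the $p\times p$ matrix of the map $c\mapsto(f_c(\rho_z))_z$. Its entries are

$$V_L(\omega)_{z,k}=\rho_z^k\sum_{m\ge0:\ mp+k<L}(\omega\rho_z^p)^m. \tag{III.8}$$

The corresponding matrices for $L<p$ consist of columns of $V_p$, so they need no separate treatment.

*Step 1: one value of $\omega$.* Fix $L$, $|\omega|=1$, a unit vector $c$ and $\eta\in(0,1)$. Apply the inequality to $P(t)=F(e^{-2t})$ on $I=[0,p/\delta]$, with $G$ a sublevel set of $|f_c(e^{-2t})|$. The exponential factor is at most $e^{4p}$, and (III.7) bounds $\sup_I|P|$ from below. For $t$ uniform on $I$, we obtain

$$\mathbb P\big(|f_c(e^{-2t})|\le\Lambda^{-1}\big)\le\eta,\qquad\Lambda:=(C\delta/\eta)^{2p}.$$

Next we expose one row at a time, as is standard for random matrices. Condition on all rates except $t_z$, and choose a unit vector $c$ annihilated by the other $p-1$ rows. Then $V_L(\omega)c=f_c(\rho_z)e_z$, and $|f_c(\rho_z)|>\Lambda^{-1}$ with probability at least $1-\eta$. By a union bound over $z$, with probability at least $1-p\eta$ the matrix $V_L(\omega)$ is invertible and all entries of its inverse have modulus at most $\Lambda$.

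*Step 2: zeros near the unit circle.* The determinant and cofactors of $V_L$ are polynomials in $\omega$ of degree at most $L-p<\delta$. For distinct rates they are nonzero at $\omega=0$, being minors of a Vandermonde matrix with positive nodes. Over all $L$, they have at most $2p^2\delta^2$ zeros.

Set $\tau:=\varepsilon/(4\delta^4)$. Call a vector of distinct rates *bad* if one of these zeros satisfies $\big|\log|\omega|\big|\le\tau$.

By (III.8), adding $s$ to all rates multiplies every zero by $e^{2ps}$. On each line in direction $(1,\dots,1)$, the bad values of $s$ thus have measure at most $2p\delta^2\tau$. Parametrize the cube $I^p$ by such lines, starting from its $p$ faces $\{t_z=0\}$. The Jacobian is $1$, so

$$\mathbb P(\text{bad})\le\frac{p\,|I|^{p-1}\cdot2p\delta^2\tau}{|I|^p}=2p\delta^3\tau\le\frac\varepsilon2.$$

If the rates are distinct and not bad, all zeros have distance at least $\tau/2$ from the unit circle. Each entry of $V_L^{-1}$ is a cofactor divided by the determinant. The logarithm of its modulus is therefore Lipschitz on the circle, with constant $4\delta/\tau$ in arc length.

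*Step 3: all values of $\omega$.* Apply Step 1 to every $L$ and to $N:=\lceil4\pi\delta/\tau\rceil$ equally spaced points of the circle, with $\eta:=\varepsilon/(2p\delta N)$. Together with Step 2, this shows that with probability at least $1-\varepsilon$,

$$\|V_L(\omega)^{-1}\|\le ep\Lambda\quad\text{for all }L\text{ and all }|\omega|=1,$$

where $\Lambda\le(C\delta^8/\varepsilon^2)^{2p}$. This event does not involve $d$. The row weights of $B_{L,\omega}$ are at least $e^{-2p}$, so Lemma III.1 and (III.2) give

$$\kappa\le\sqrt p\,\delta\cdot e^{2p}\cdot ep\Lambda\le(C\delta/\varepsilon)^{17p}.\qquad∎$$

### G. Proposition II.6

The number of retained masks is $\sum_{z=1}^p(2\delta-2z+1)=p(2\delta-p)$, so the system is square. The rates are distinct because $\mathcal A$ is invertible.

Suppose that all retained measurements of $X$ vanish. We show by induction on $z$ that all measurements with rate $t_z$ vanish. By the induction hypothesis, the polynomials $\sum_{n<\delta-|k|}v^k_{\ell p+n}u^n$ from (III.1) vanish at $\rho_1,\dots,\rho_{z-1}$. Those with $\delta-|k|\le z-1$ are therefore zero.

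For the rate $t_z$, expression (III.1) is then a trigonometric polynomial in $\zeta_j$ of degree at most $\delta-z$. It has $2(\delta-z)+1$ zeros and hence vanishes identically. Thus $\mathcal AX=0$, and $X=0$. ∎

## IV. Conclusions and further steps

Any $p$ distinct exponential windows give an invertible lifted system if each shrinks by a factor of at least $1+\sqrt2$ per pixel, and no smaller factor works for all $p$. For fixed $p$, conditioning polynomial in $\delta$ requires slower decay. It is achieved by $2p$ explicit intensities or, with high probability, by $p$ random ones.

Two questions remain open. The first is the least $R$ for which every choice of $R$ distinct intensities is invertible for all $\delta$ and $d$. For $p\ge2$, our results give $p+1\le R\le2p$. The second is the exact power of $\delta$ in the optimal condition number, which we have placed between $p$ and $2p$.

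## References

[1] O. MELNYK, F. FILBIR, F. KRAHMER *Phase retrieval from local correlation measurements with fixed shift length.* 13th International Conference on Sampling Theory and Applications (2019).

[2] M. A. IWEN, A. VISWANATHAN, Y. WANG *Fast phase retrieval from local correlation measurements.* SIAM Journal on Imaging Sciences **9(4)** (2016), pp. 1655–1688.

[3] M. A. IWEN, B. PRESKITT, R. SAAB, A. VISWANATHAN *Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization.* arXiv:1612.01182 (2016).

[4] B. PRESKITT, R. SAAB *Admissible measurements and robust algorithms for ptychography.* arXiv:1910.03027 (2019).

[5] A. FORSTNER, F. KRAHMER, O. MELNYK, N. SISSOUNO *Well conditioned ptychographic imaging via lost subspace completion.* arXiv:2004.04458 (2020).

[6] J. W. WOOD, M. A. FIDDY, R. E. BURGE *Phase retrieval using two intensity measurements in the complex plane.* Optics Letters **6** (1981), pp. 514–516.

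[7] M. MARDEN *Geometry of Polynomials.* 2nd ed., American Mathematical Society (1966).

[8] I. G. MACDONALD *Symmetric Functions and Hall Polynomials.* 2nd ed., Oxford University Press (1995).

[9] F. L. NAZAROV *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type.* St. Petersburg Mathematical Journal **5(4)** (1994), pp. 663–717.
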